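# The source of mass synchronization: What one stimulus and one recording determine in coupled Kuramoto–Sakaguchi populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mass synchronization is attributed to a source population that drives others, yet usually only a summed signal can be measured. We determine what this signal reveals about finitely many sinusoidally coupled populations in the thermodynamic limit. The frequency distributions may be non-atomic with exponential tails, or Lorentzian with the state on the Ott–Antonsen manifold. Passive recording can miss the interaction between populations, and the linear response of incoherence cannot give its direction. We prove that one exact recording, made under a fixed weak stimulus with a dense set of jumps, determines an explicit quotient of the network, its core. The recording may be arbitrarily short, the initial state and the number of populations are unknown, and no genericity is assumed. Conversely, experiments started from incoherence reveal nothing beyond the core. Among commonly stimulated and globally recorded networks of distinct Lorentzian populations, all couplings and local order parameters are determined, with Hölder stability on compact parameter sets. Under explicit nondegeneracy conditions, a recording of unlimited length also determines conduction delays, up to shifts of the clocks of hidden populations.

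**A pathological rhythm may begin in one group of neurons and spread to many others. An electrode records a mixture of these groups, and its stimulus cannot be addressed to a chosen one. We show that, in a standard model and with exact data, this single channel can still tell which group drives which. The reason is that the nonlinear response treats the links leaving a stimulated group differently from those entering it. The outgoing links can then serve as a new electrode, and the argument repeats through the network.**

## I. Introduction

Chandrasekar, Sheeba and Lakshmanan [1] model pathological brain rhythms by interacting populations of phase oscillators. In their account one population synchronizes through its internal coupling and recruits the rest. They suppress the rhythm by delayed feedback of the global order parameter, as in [2]. The causal account remains a hypothesis, for a reason they point out: the connections are unknown, and synchronization cannot be measured region by region. Their control loop does provide one input and one output. We ask whether this channel determines the network.

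Reconstruction methods for oscillator networks typically use the individual phases [3]. Partial observations have been used to infer the number of units [4]. The closest macroscopic result is that of Yamaguchi and Terada [5]. They recover the frequency distribution, coupling function and delay of one homogeneous population from its responses near stable incoherence, and name synchronized states and networks as directions for extension.

Uniqueness theorems are known for other nonlinear networks. Albertini and Sontag [6] treat recurrent neural networks in which every unit is stimulated and no two have the same input weights up to sign. This excludes a common stimulus. Vlačić and Bölcskei [7] remove genericity for feedforward tanh networks. Vizuete and Hendrickx [8] allow cycles, with a known graph and every node excited.

Here the graph is unknown and may have cycles, the unknowns include whole distributions, and there is one input and one output. We obtain a complete classification in this setting. Unlike [5], we assume sinusoidal coupling.

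Several ingredients are borrowed. Comparing two systems through Lie derivatives, and seeking one input that distinguishes all pairs, come from nonlinear realization theory [9]. The Möbius structure of the phase equation is from [10]. Merging by equitable partitions is familiar from cluster synchronization [11] and multimodal populations [12]. The main new step is Lemma 3.

Section II gives the model. Section III describes networks that cannot be told apart. The identification theorems are stated in Sec. IV, all proofs are given in Sec. V, and Sec. VI concludes.

## II. The model

An oscillator of frequency $\omega$ in population $j\in\{1,\dots,M\}$ obeys

$$\dot\theta=\omega+\operatorname{Im}(H_je^{-i\theta}),\qquad H_j=b_ju(t)+\sum_kK_{jk}z_k. \tag{1}$$

Here $z_k$ is the order parameter of population $k$, and $K_{jk}=\sigma_{jk}e^{-i\alpha_{jk}}$ contains the strength and phase lag of the link from $k$ to $j$. The stimulus $u$ is complex. We record the real signal

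$$y=\operatorname{Re}Z,\qquad Z=\sum_jc_jz_j.$$

The complex numbers $b_j,c_j,K_{jk}$ are arbitrary and may vanish, so the electrode may touch a single population. Shifting the phase origin of a population changes them only by phase factors.

In the thermodynamic limit, population $j$ is a probability measure $\rho_j$ on pairs $(\zeta,\omega)$, transported by

$$\dot\zeta=i\omega\zeta+\tfrac12(H_j-\bar H_j\zeta^2),\qquad z_j=\int\zeta\,d\rho_j. \tag{2}$$

We allow $|\zeta|\le1$ and $\operatorname{Im}\omega\ge0$. A point with $|\zeta|=1$ and real $\omega$ is an ordinary oscillator. A point $(\zeta,\omega_0+i\gamma)$ represents a Lorentzian population of centre $\omega_0$, width $\gamma$ and order parameter $\zeta$ on the Ott–Antonsen manifold [13]. Incoherence is $\zeta=0$.

Throughout, the $\omega$-marginal $g_j$ of $\rho_j$ satisfies:

**(G)** $g_j$ has no atom on the real axis, and $\int e^{a|\omega|}dg_j<\infty$ for some $a>0$.

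This covers Gaussian and compactly supported densities with arbitrary initial states. It also covers finite Lorentzian mixtures on the Ott–Antonsen manifold.

Equation (2) preserves the disc. Solutions with fields $H,H'$ satisfy $\frac{d}{dt}|\zeta-\zeta'|\le|H||\zeta-\zeta'|+|H-H'|$, uniformly in $\omega$. Picard iteration therefore gives a unique global solution for each locally bounded measurable stimulus.

For a complex measure $\kappa$ on the closed half-plane with an exponential moment, write $\kappa(f)=\int f\,d\kappa$ and $\hat\kappa(t)=\kappa(e^{i\omega t})$. The function $\hat\kappa$ is analytic near $[0,\infty)$. Hence two such measures agree on all polynomials in $\omega$ exactly when their transforms agree for $t\ge0$. We then call them equal. For $g_j$ this means equality of the actual distributions of real frequencies.

We call a network *standard* if $b_j=1$, $c_j>0$, and each $\rho_j$ is a point mass at $(z_j,\omega_j+i\gamma_j)$ with $\gamma_j>0$. Then (2) is the amplitude equation of [1].

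## III. Occurrence of indistinguishable networks

Two natural measurements fail to locate the source.

**Proposition 1.**

(a) Let a standard network with $u=0$ approach a locked state, in the sense that each $z_j(t)e^{-i\Omega t}$ converges exponentially. Then its entire signal $Z(t)$, $t\ge0$, is also produced by two populations that satisfy (G) and are not coupled to each other.

(b) Let $b_j=1$ and $c_j>0$. Reversing every link, by $K_{jk}\mapsto c_kK_{kj}/c_j$, leaves the linear response of $Z$ about incoherence unchanged.

For equal weights, (b) exchanges the roles of source and target.

Other ambiguities survive nonlinear measurements. For example, populations that receive the same field act as one population with a mixed frequency distribution. The following construction accounts for all such cases.

For a polynomial $P$, let $G_P=\operatorname{diag}(g_j(P))$. Let $\mathcal W\subset\mathbb C^M$ be the smallest linear subspace that contains $b$ and is closed under

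$$(v,v',v'')\mapsto v\,\overline{v'}\,v'',\qquad v\mapsto KG_Pv\quad\text{for all }P. \tag{3}$$

The product is taken entrywise. By Lemma 1 below, $\mathcal W$ has a basis of vectors $e_C$ with disjoint supports $C$ and entries of modulus one on $C$. We call these supports *blocks*. Define

$$b=\sum_Cb_Ce_C,\qquad KG_Pe_B=\sum_C\kappa_{CB}(P)e_C,\qquad \nu_B(P)=c^TG_Pe_B. \tag{4}$$

Thus $\kappa_{CB}$ and $\nu_B$ are linear combinations of the $g_k$.

Recursively, call a block $B$ *visible* if $\nu_B\ne0$, or if $\kappa_{CB}\ne0$ for some visible $C$. The **core** consists of the visible blocks with the data $(b_C,\kappa_{CB},\nu_B)$. Two cores are *isomorphic* if their data agree after relabelling the blocks and multiplying the $e_C$ by phase factors. A network is *reduced* if every population is a visible block by itself.

For a common stimulus, the blocks form the coarsest partition in which $\sum_{k\in B}K_{jk}g_k$ depends on $j$ only through its block. The two-population example in Fig. 2 of [1] is reduced. In their three-population example, the two identical targets form one block.

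## IV. Method to identify the network

Choose distinct times $t_n>0$ so that both $(t_{2n})$ and $(t_{2n+1})$ are dense in $(0,\infty)$, and the differences $t_n-t_m$, $n\ne m$, are all distinct. Independent exponential random times have these properties almost surely. A *probe* is a stimulus

$$u(t)=u_0(t)+\varepsilon\sum_{n\ge1}(i/2)^n\,\mathbf 1_{\{t\ge t_n\}}, \tag{5}$$

with $\varepsilon>0$ and $u_0$ continuous. The added staircase has total variation $\varepsilon$ and does not depend on the network. The signal $u_0$ may be zero, or the output of a delayed feedback running at the same time.

**Theorem 1.** Consider two networks satisfying (G), possibly with different numbers of populations.

(a) Suppose that, from some initial states and under the same probe, they produce the same $y$ on a nonempty open interval $J\subset(0,\infty)$. Then their cores are isomorphic.

(b) Conversely, networks with isomorphic cores, started from incoherence, produce the same $Z$ under every stimulus.

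(c) If the networks in (a) are reduced, then after relabelling and shifting phase origins they have the same $M,b,K,c,g_j$, and the same $z_j(t)$ on $J$.

Real atoms cannot simply be allowed in (a). For identical oscillators that are all in phase, a real self-coupling has no effect.

The following conditions imply that a network is reduced.

- **(H1)** The functions $\hat g_j$ are linearly independent on $[0,\infty)$.
- **(H2)** Every population lies on a directed path from one with $b_j\ne0$ to one with $c_j\ne0$. The path may revisit populations or have length zero.
- **(H3)** No two of the expressions $H_j$, as linear forms in $u$ and the $z_k$, agree up to a phase factor.

For conduction delays, replace $z_k$ in (1) by $z_k(t-\tau_{jk})$, with $\tau_{jk}\ge0$ and continuous histories. In that case (H3) excludes agreement up to a phase factor and a time shift.

**Theorem 2.** Let two networks with delays satisfy (G) and (H1)–(H3). Suppose they produce the same $y$ on $(0,\infty)$ under one probe. Then, after relabelling and shifting phase origins, they have the same $M,b,K,c,g_j$. Moreover, there are real numbers $d_j$ such that

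$$\tau'_{jk}=\tau_{jk}+d_j-d_k\quad\text{whenever }K_{jk}\ne0,$$

and $d_j=0$ whenever $b_j\ne0$ or $c_j\ne0$.

For the model of [1], without conduction delays, we obtain more.

**Corollary 3.** Consider standard networks in which the pairs $(\omega_j,\gamma_j)$ are distinct, and fix a probe and $T>0$.

(a) Within this class, $y$ on $(0,T)$ determines $M$, all $c_j,\omega_j,\gamma_j,K_{jk}$, and all $z_j(t)$, up to relabelling.

(b) Fix $M$ and a compact set $\Pi$ of such parameters and initial values with $|z_j(0)|<1$. There are finitely many times $s_l\in(0,T)$ and constants $\Lambda,a>0$ such that

$$\operatorname{dist}(p,p')\le\Lambda\max_l|y(s_l;p)-y(s_l;p')|^{a}\qquad(p,p'\in\Pi),$$

where distance is measured modulo relabelling.

In particular, the recording decides whether a population would synchronize on its own, which is the condition $\sigma_{jj}\cos\alpha_{jj}>2\gamma_j$. It also gives the strength of its synchronization and of the drive in each direction. These are the quantities in the hypothesis of [1].

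## V. Analytical derivation

### A. Passive and linear measurements

*Proof of Proposition 1.* (a) Let $Z_*=\lim Z(t)e^{-i\Omega t}$ and $f(t)=Z(t)-Z_*e^{i\Omega t}$. In the rotating frame, $(z,\bar z)$ is a bounded solution of an autonomous polynomial system and tends exponentially to a fixed point. The flow for small complex times is uniformly Lipschitz on bounded sets. So, for some $a>0$, $f$ is holomorphic near the half-strip $\operatorname{Re}s\ge-a$, $|\operatorname{Im}s|\le a$, and decays exponentially there.

Apply Cauchy's formula on this half-strip, writing

$$\frac1{s-t}=i\int e^{i\omega(t-s)}d\omega\qquad(t\ge0).$$

For $s$ on the lower, upper or left side, integrate from $0$ along the positive real, negative real or positive imaginary axis, respectively. This gives $f=\hat\nu$, where $\nu$ has density $O(e^{-a|\omega|})$ on the three rays.

An uncoupled population with weight $c=\|\nu\|$, distribution $|\nu|/c$ and initial value $\zeta=d\nu/d|\nu|$ produces $f$. A self-synchronized Lorentzian population centred at $\Omega$, with suitable weight and phase, produces $Z_*e^{i\Omega t}$. If either term vanishes, give that population weight zero.

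(b) Let $\chi(s)=\operatorname{diag}\big(\frac12\int(s-i\omega)^{-1}dg_j\big)$. The transfer function of the linearization of (2) is $c^T(\chi^{-1}-K)^{-1}\mathbf 1$. With $Q=\operatorname{diag}(c)$, reversal replaces $K$ by $Q^{-1}K^TQ$. The transfer function becomes $\mathbf 1^T(\chi^{-1}-K^T)^{-1}c$, the transpose of the same scalar. ∎

### B. Reduction to the core

**Lemma 1.** A linear space of finitely supported complex vectors that is closed under $v\overline{v'}v''$ has a basis with disjoint supports and nonzero entries of modulus one. This basis is unique up to order and phase factors.

*Proof.* The products $v\overline{v'}$ span an algebra of finitely supported functions. By polynomial interpolation, it contains the indicator of each nonzero level set of each element. It is therefore spanned by indicators of disjoint sets $C$, which cover all supports.

Multiplication by $\mathbf 1_C$ preserves the space. Every $v\overline{v'}$ is constant on $C$, so the restrictions to $C$ are proportional and have constant modulus. This gives the basis. It is unique because the sets $C$ are the minimal nonempty supports. ∎

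*Proof of Theorem 1(b).* First, $\hat\kappa=0$ implies $\kappa(f)=0$ for every bounded $f$ that is continuous on the closed half-plane and holomorphic inside. Indeed, integrating $t^ne^{-t}\hat\kappa(t)$ gives $\kappa((1-i\omega)^{-n-1})=0$, and $\kappa(1)=\hat\kappa(0)=0$. So $\kappa$ annihilates polynomials in the disc coordinate $w=(1+i\omega)/(1-i\omega)$. In that coordinate $f(rw)$ is a uniform limit of polynomials, and tends boundedly to $f$ as $r\uparrow1$.

Now solve

$$\dot a_C=i\omega a_C+\tfrac12(h_C-\bar h_Ca_C^2),\qquad a_C(0,\omega)=0,\qquad h_C=b_Cu+\sum_B\kappa_{CB}(a_B).$$

This system is well posed for the same reason as (2), and each $a_C(t,\cdot)$ is a function of the kind just considered. Hence (4) holds with $P$ replaced by $a_B$.

It follows that $\zeta=(e_C)_ja_C$ for $j\in C$, with $\zeta=0$ outside all blocks, is the solution of (2) from incoherence. Its signal is $Z=\sum_B\nu_B(a_B)$. The visible blocks form a closed subsystem, so $Z$ depends only on the core. ∎

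### C. Relations carried by a recording

Write $\langle f\rangle_j=\int f\,d\rho_j$. Let $\mathcal A$ be the polynomial algebra in the symbols $\langle\omega^m\zeta^n\rangle_j$ and $\langle\bar\omega^m\bar\zeta^n\rangle_j$, where $m\ge0$ and $n\ge1$. For $n=0$ the brackets denote constants. By (G), elements of $\mathcal A$ can be evaluated along a solution and differentiated under the integral.

For a polynomial $P$, define derivations of $\mathcal A$ that act inside the brackets of population $j$:

$$\begin{aligned}
L_j^-[P]&=P(\omega)\partial_\zeta-P(\bar\omega)\bar\zeta^2\partial_{\bar\zeta},\\
L_j^0[P]&=P(\omega)\zeta\partial_\zeta-P(\bar\omega)\bar\zeta\partial_{\bar\zeta},\\
L_j^+[P]&=-P(\omega)\zeta^2\partial_\zeta+P(\bar\omega)\partial_{\bar\zeta}.
\end{aligned}$$

We omit $[P]$ when $P=1$. These derivations commute if they have different indices or the same superscript, and

$$[L_j^0[P],L_j^\pm[Q]]=\pm L_j^\pm[PQ],\qquad [L_j^+[P],L_j^-[Q]]=2L_j^0[PQ]. \tag{6}$$

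The complex conjugate of $L_j^-[P]$ is $L_j^+[\bar P]$, where $\bar P$ has conjugated coefficients. Also $L_j^-[P]z_j=g_j(P)$, which does not depend on the state.

Put $u=u_1+iu_2$. Along a solution, $\dot\phi=(X_0+u_1X_1+u_2X_2)\phi$ almost everywhere, where

$$X_0=i\sum_jL_j^0[\omega]+\frac12\sum_{j,k}\big(K_{jk}z_kL_j^-+\bar K_{jk}\bar z_kL_j^+\big),$$

$$X_1-iX_2=\sum_jb_jL_j^-,\qquad X_1+iX_2=\sum_j\bar b_jL_j^+.$$

Let $\mathcal L$ be the complex Lie algebra generated by $X_0,X_1,X_2$. It is closed under conjugation.

**Lemma 2.** Fix a solution driven by a probe, and let $I\subset\mathcal A$ consist of the elements that vanish along it on $J$. Then $\mathcal LI\subset I$.

*Proof.* Let $\phi\in I$. The functions $X_i\phi$ are continuous in time, so

$$X_0\phi+u_1(t\pm)X_1\phi+u_2(t\pm)X_2\phi=0\quad\text{on }J.$$

Subtract the two identities at $t_n\in J$. For even $n$ we get $X_1\phi=0$ there, and for odd $n$ we get $X_2\phi=0$. By density, both lie in $I$, and hence so does $X_0\phi$. Invariance passes to commutators. ∎

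### D. Virtual electrodes

The next lemma says that $\mathcal L$ contains a separate, frequency-selective stimulus for every block.

**Lemma 3.** For every $v\in\mathcal W$ and every polynomial $P$, we have $\sum_jv_jL_j^-[P]\in\mathcal L$.

*Proof.* Let $\mathcal V=\{v:\sum_jv_jL_j^-\in\mathcal L\}$. It contains $b$. It is closed under the triple product, because

$$\Big[\Big[\sum v_jL_j^-,\sum\overline{v'_j}L_j^+\Big],\sum v''_jL_j^-\Big]=2\sum v_j\overline{v'_j}v''_jL_j^-.$$

Take $e\in\mathcal V$ with entries of modulus one on its support $C$. Shift phase origins so that $e=\mathbf 1_C$. A subscript $C$ will denote a sum over $j\in C$. Then $L_C^-,L_C^+,L_C^0\in\mathcal L$.

*Step 1: outgoing links.* Under $\operatorname{ad}L_C^0$, the term $z_kL_j^-$ has eigenvalue $\mathbf 1_C(k)-\mathbf 1_C(j)$. The term $\bar z_kL_j^+$ has the opposite eigenvalue, and the frequency terms have eigenvalue zero. Each eigencomponent of $X_0$ is obtained by applying a polynomial in $\operatorname{ad}L_C^0$, and so lies in $\mathcal L$.

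The component with eigenvalue $1$ is $\frac12(O_C+N_C)$, where

$$O_C=\sum_{j\notin C,\,k\in C}K_{jk}z_kL_j^-,\qquad N_C=\sum_{j\in C,\,k\notin C}\bar K_{jk}\bar z_kL_j^+.$$

The bracket $[L_C^-,O_C]$ has constant coefficients and acts outside $C$. Together with (6), this gives

$$[L_C^+,[L_C^-,O_C]]=0,\qquad [L_C^+,[L_C^-,N_C]]=2N_C.$$

Thus outgoing and incoming links separate, and

$$O_C\in\mathcal L. \tag{7}$$

*Step 2: frequencies.* Apart from terms that commute with every $L_j^{\pm}[P]$ and $L_j^0[P]$ for $j\in C$, the component with eigenvalue zero is

$$Y=iL_C^0[\omega]+\tfrac12(A+\bar A),\qquad A=\sum_{j,k\in C}K_{jk}z_kL_j^-.$$

Put $S_j=\sum_{k\in C}K_{jk}$. Then

$$[L_C^-,A]=\sum_{j\in C}S_jL_j^-,\qquad [L_C^+,\bar A]=\sum_{j\in C}\bar S_jL_j^+.$$

Since $[L_C^0,\bar A]=0$, the Jacobi identity gives $[L_C^+,[L_C^-,\bar A]]=[L_C^-,[L_C^+,\bar A]]$. Therefore

$$[L_C^+,[L_C^-,Y]]=2i\sum_{j\in C}L_j^0[\omega+\operatorname{Im}S_j]\in\mathcal L. \tag{8}$$

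In population $j\in C$, write $x=\omega+\operatorname{Im}S_j$. Let $\mathcal R$ be the space of tuples of polynomials $(f_j)_{j\in C}$ for which $\sum_jL_j^0[f_j(x)]\in\mathcal L$. Bracketing with $L_C^\pm$ shows that using $L^+$ or $L^-$ in this definition gives the same space.

By (6), $\mathcal R$ is closed under products. It is also closed under conjugation of coefficients. By (8), it contains $(P,\dots,P)$ for every polynomial $P$.

*Step 3: internal links.* The Jacobi identity gives

$$[L_C^-[x],[L_C^+,A]]=[L_C^+,[L_C^-[x],A]]-2[L_C^0[x],A].$$

The bracket $[L_C^-[x],A]$ has constant coefficients. So the first term on the right has the form $\sum_jL_j^0[Q_j]$, with polynomials $Q_j$ independent of the state.

Applying the double bracket on the left to $\bar A$ or $L_C^0[\omega]$ also gives terms of this form. All such terms commute with $L_C^0[x]$. Hence

$$-[L_C^0[x],[L_C^-[x],[L_C^+,Y]]]=(\operatorname{ad}L_C^0[x])^2A\in\mathcal L.$$

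Explicitly, this element is

$$\sum_{j,k\in C}K_{jk}\Big(\langle x^2\zeta\rangle_kL_j^--2\langle x\zeta\rangle_kL_j^-[x]+\langle\zeta\rangle_kL_j^-[x^2]\Big).$$

Define measures $\lambda_j$ by $\lambda_j(P)=\sum_{k\in C}K_{jk}\langle P(x)\rangle_k$. Bracketing the last element with $L_C^-[P(x)]$ shows that $\mathcal R$ contains the tuple

$$f_j^P(x)=\int P(x')(x'-x)^2\,\lambda_j(dx'). \tag{9}$$

*Step 4: separation.* Now let $C$ be the support of a basis vector of $\mathcal V$ from Lemma 1. We claim that all $\lambda_j$, $j\in C$, are equal.

Suppose $\delta=\lambda_j-\lambda_l\ne0$. We show that the polynomials $f_j^P-f_l^P$ and their conjugates have no common root. At such a root $x_0$, the measure $\delta$ would annihilate all polynomial multiples of $(x-x_0)^2$ and of $(x-\bar x_0)^2$.

If $x_0$ is not real, these two polynomials are coprime, so $\delta=0$. If $x_0$ is real, analyticity gives

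$$e^{-ix_0t}\hat\delta(t)=\delta(1)+it\,\delta(x-x_0)\qquad(t\ge0).$$

By dominated convergence, the mean of the left side over $[0,T]$ tends to the mass of $\delta$ at $x_0$. That mass is zero by (G). Both coefficients on the right therefore vanish, and again $\delta=0$. So there is no common root.

By Bézout's identity, some $\mathbb C[x]$-combination $f$ of the tuples (9) and their conjugates has $f_j-f_l=1$. Subtract $(f_l,\dots,f_l)$. The result lies in $\mathcal R$, equals $1$ at every index $i$ with $\lambda_i=\lambda_j$, and vanishes at $l$.

Multiply these elements over all $l$ with $\lambda_l\ne\lambda_j$. The product is the indicator of a nonempty proper subset of $C$, and it lies in $\mathcal V$. This contradicts the choice of $C$ and proves the claim.

In particular, $S_j=\lambda_j(1)$ is constant on $C$. Thus $L_C^-[P(\omega)]\in\mathcal L$ for every $P$, and $KG_Pe$ is constant on $C$. Outside $C$, (7) gives

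$$[L_C^-[P(\omega)],O_C]=\sum_{j\notin C}(KG_Pe)_jL_j^-\in\mathcal L.$$

So $KG_Pe\in\mathcal V$. Hence $\mathcal V$ is closed under both operations in (3), and contains $\mathcal W$. We have proved the assertion for each basis vector of $\mathcal V$, and the lemma follows by linearity. ∎

### E. Comparison of two networks

*Proof of Theorem 1(a).* Regard the two networks as one, with coupling $K\oplus K'$, input $b\oplus b'$ and output weights $c\oplus(-c')$. Its recorded signal vanishes on $J$. Let $\widetilde{\mathcal W}$ be its space (3).

Projection to either summand commutes with the operations in (3). It therefore maps $\widetilde{\mathcal W}$ onto $\mathcal W$ or $\mathcal W'$. By uniqueness in Lemma 1, after adjusting phases, the basis vectors of $\widetilde{\mathcal W}$ have the forms

$$e_C\oplus e'_{C'},\qquad e_C\oplus0,\qquad 0\oplus e'_{C'}.$$

Every block of either network occurs exactly once. In the first case we call $C$ and $C'$ *paired*.

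Take one of these basis vectors, and let $L^0$ be the sum of the $L_j^0$ over its support. By Lemma 3 and (6), $L^0\in\mathcal L$. Applying $(L^0)^2+L^0$ to $\operatorname{Re}(Z-Z')\in I$ gives

$$\sum_{j\in C}c_jz_j-\sum_{j\in C'}c'_jz'_j\in I, \tag{10}$$

where an absent block contributes zero.

Apply to (10) the derivation that Lemma 3 attaches to this basis vector and to $P$. The result is the constant $\nu_C(P)-\nu'_{C'}(P)$. It lies in $I$, so it is zero. Thus paired blocks have equal $\nu$, and unpaired blocks have $\nu=0$.

Every vector of $\widetilde{\mathcal W}$ has equal coefficients on two paired blocks $C,C'$. Apply this to $b\oplus b'$, and to the images of the basis vectors under $KG_P\oplus K'G'_P$. We obtain

$$b_C=b'_{C'},\qquad \kappa_{CB}=\kappa'_{C'B'}\ \text{ if }B,B'\text{ are paired},\qquad \kappa_{CB}=0\ \text{ if }B\text{ is unpaired}.$$

The last statement also holds with the networks exchanged. Induction on the definition of visibility shows that each visible block is paired with a visible block. This pairing is an isomorphism of cores. ∎

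*Proof of Theorem 1(c).* The blocks are now single populations. After relabelling and shifting phases,

$$b_j=b'_j,\qquad K_{jk}g_k=K'_{jk}g'_k,\qquad c_kg_k=c'_kg'_k.$$

Taking total masses gives $K=K'$ and $c=c'$. Visibility then gives $g_k=g'_k$.

By (10), $z_j-z'_j\in I$ whenever $c_j\ne0$. Suppose $z_j-z'_j\in I$ and $k\ne j$. Applying (7) for the pair $\{k,k'\}$ gives $K_{jk}(z_k-z'_k)\in I$. Following links backwards reaches every population. ∎

### F. Explicit conditions and conduction delays

*Conditions (H1)–(H3) imply that the network is reduced.* By (H1), the matrices $G_P$ exhaust the diagonal matrices. So $\mathcal W$ contains column $k$ of $K$ whenever $k$ belongs to a block. By (H2), every population belongs to a block, and $\mathcal W$ contains $b$ and all the columns. Two populations in one block would then violate (H3). Finally, (H2) makes every population visible.

*Proof of Theorem 2.* Introduce a *site* $(j,r)$ for each $r\in\mathbb R$, representing population $j$ at time $t+r$. It receives the stimulus $u(t+r)$ and links from the sites $(k,r-\tau_{jk})$. Only sites with $r=0$ are recorded.

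These sites form a network without delays. Each has finitely many incoming and outgoing links, so $X_0$ is a well-defined derivation. Each $r$ has its own input vector $b^r$ and derivations $X_1^r,X_2^r$, which we include among the generators of $\mathcal L$.

Let $I$ now consist of the elements that vanish for all sufficiently large $t$. An element involves finitely many shifts $r$. The signals $u(t+r)$ and $u(t+r')$, $r\ne r'$, jump together at most once, since the differences $t_n-t_m$ are distinct. Discarding these finitely many times, the proof of Lemma 2 shows that $X_0$ and all $X_1^r,X_2^r$ preserve $I$.

Define $\mathcal W$ by (3), starting from all the $b^r$, and use finitely supported vectors in $\mathcal V$. Lemma 3 and the pairing argument of Sec. V E then apply unchanged. Each of their steps involves only one finite block and its links.

The space $\mathcal W$ is invariant under shifts of $r$, so shifts permute its blocks. A block containing two sites of one population would equal a nontrivial shift of itself, which is impossible for a finite set. Hence (H1) lets $G_P$ isolate any one site of a block. The argument at the start of this subsection now shows that every site is a block by itself. By (H2), every population has a visible site.

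The pairing of the two networks is also invariant under shifts. After relabelling, it therefore has the form $(j,r)\leftrightarrow(j,r+d_j)$, with phase factors independent of $r$. Equality of the data (4) gives equality of $b,K,c,g_j$. It also gives $d_j=0$ at stimulated or recorded populations. Matching the inputs of paired sites gives

$$r-\tau_{jk}+d_k=r+d_j-\tau'_{jk}.\qquad∎$$

### G. Standard networks and finite data

*Proof of Corollary 3.* (a) Since $b\oplus b'$ is the all-ones vector, the basis vectors in Sec. V E may be taken to be indicators. Every block is visible, because $\nu_C(1)>0$.

The measure $\nu_C=\sum_{j\in C}c_j\delta_{\omega_j+i\gamma_j}$ has distinct atoms. Its moments determine the members of $C$ and their weights. Likewise, $\kappa_{CB}=\sum_{k\in B}K_{jk}\delta_{\omega_k+i\gamma_k}$ determines $K_{jk}$ for $j\in C$ and $k\in B$.

By Lemma 3 and (6), $\mathcal L$ contains the sum of the $L_j^0[P]$ over $C\cup C'$. Apply it to (10), with $P$ equal to one at one atom and zero at the others. This gives $z_j=z'_j$.

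(b) Enlarge $\Pi$ to a finite union of closed boxes inside the open set of admissible data. The functions $y(s;p)-y(s;p')$, $0<s<T$, are real analytic near $\Pi\times\Pi$.

We use a finiteness argument familiar from parameter identification [14]. The germs of real-analytic functions along a compact semianalytic set form a Noetherian ring [15]. So finitely many of our functions have the same common zeros as the whole family. By (a), these zeros have $\operatorname{dist}(p,p')=0$.

The Łojasiewicz inequality [16] concerns continuous subanalytic functions $f,h$ on a compact subanalytic set. It states that $f^{-1}(0)\subset h^{-1}(0)$ implies $|h|\le\Lambda|f|^a$ for some $\Lambda,a>0$. Take $h$ to be the distance and $f$ the largest sample discrepancy. ∎

## VI. Conclusion

Under (G), the core is exactly the part of a network of Kuramoto–Sakaguchi populations that one stimulating and recording channel is guaranteed to reveal. One weak probe suffices, even when the network is already in mass synchronization. In the model of [1] with distinct Lorentzian populations, the signal used for control therefore also determines which populations are sources and how strongly they drive the others.

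These are uniqueness results. The constants in Corollary 3 are not explicit, and we give no efficient reconstruction algorithm. Useful error bounds, intrinsic noise and nonsinusoidal coupling are not treated here.
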